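\documentclass[11pt]{article}
\usepackage[a4paper,margin=20mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Proposition}{Proposition}
\newtheorem{Corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{Definition}{Definition}
\newtheorem{Remark}{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\Eh}{\widehat{\mathbb E}}
\newcommand{\mv}[1]{\langle #1\rangle}
\newcommand{\qb}{\bar q}
\newcommand{\rb}{\bar r}
\newcommand{\A}{\mathcal A}
\newcommand{\B}{\mathcal B}
\newcommand{\tr}{\operatorname{tr}}

\title{The pressure of Deep Boltzmann machines under the 1RSB ansatz:\\ a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the multi-layer Sherrington--Kirkpatrick model of a deep Boltzmann machine. We give a short proof of the formula of Agliari, Albanese, Alemanno and Fachechi for its quenched pressure with one step of replica symmetry breaking (1RSB), correcting two misprints. Like theirs, the result is conditional: the overlaps are assumed to follow the 1RSB ansatz along Guerra's interpolation. Every Gaussian coefficient in the model multiplies a sign, so the partition function solves $Z''=Z$ in each coefficient. This identity and the one-dimensional heat equation give an exact sum rule, with no transport equation and no probability cascade. We also prove a step that the original argument takes for granted, namely that each of the two overlap peaks belongs to the expected level of the hierarchy. Finally, we treat the deep Hopfield network with Gaussian noise patterns, under the corresponding ansatz and a positivity condition.
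\end{abstract}

\tableofcontents

\section{Introduction}

A deep Boltzmann machine (DBM) is a stack of layers of binary neurons, each layer being coupled only to its neighbours. With Gaussian random weights it becomes the multi-layer Sherrington--Kirkpatrick (MSK) model, a multi-species spin glass \cite{BCMT} whose two-layer case is the bipartite model \cite{BGG,HPG}. Its covariance is not convex, so the remainder in Guerra's interpolation \cite{Guerra} has no definite sign, and early rigorous work concentrated on bounds and on high temperature (see e.g. \cite{ABCM,ACM}). Agliari, Albanese, Alemanno and Fachechi \cite[Theorem 2]{AAAF} obtained an explicit expression for the pressure by assuming one step of replica symmetry breaking (1RSB) along the interpolation. More recently the limiting pressure has been identified without any ansatz, as a variational problem over hierarchies of arbitrary depth \cite{CIM,CCM}. Those results are much deeper, and we neither use nor reprove them.

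Here we give a short proof of the conditional theorem of \cite{AAAF}. We know of two earlier routes to formulas of this kind. The first \cite{Guerra,AABO,AAAF} integrates by parts through a nested average, differentiating the tilting weight, the normalization and the Boltzmann factor for each kind of Gaussian variable. In \cite{AAAF} the outcome is then arranged into a transport equation in $2K+1$ variables, $K$ being the depth, which is solved by characteristics. The second route \cite{ASS,Panchenko} replaces the nested average by a Ruelle probability cascade, and therefore needs the construction of the cascade and its invariance property.

We use instead the fact that a coupling and a field are the same kind of object: each is a coefficient $h$ multiplying a sign, $\sigma_i\sigma_j$ or $\sigma_i$. The partition function has the form $ae^h+be^{-h}$, and one second derivative of a function of one variable accounts for all the disorder (Lemma~\ref{lem:heat}). Adding up these contributions gives the sum rule (Proposition~\ref{prop:sum}), and the 1RSB formula follows (Theorem~\ref{thm:main}). The self-consistency equations need no further differentiation, because they are the ansatz itself at the non-interacting end of the path.

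The path and the form of the sum rule are Guerra's. Differentiating through the heat equation is the classical Cole--Hopf computation for the one-body Parisi recursion (see e.g. \cite[Lemma 2.6]{CIM}). The simplification comes from applying that computation to the whole interacting system, one coefficient at a time.

Next, we add two complements which the proof of Theorem~\ref{thm:main} does not need. In Section~\ref{sec:levels} we show that the two-peak overlap law along the path already implies the level-by-level convergence that \cite{AAAF} uses without proof. In Section~\ref{sec:DHN} we treat the deep Hopfield network (DHN) with Gaussian noise patterns, again under the 1RSB ansatz and with a positivity condition that makes the formula meaningful.

\section{The sum rule for the DBM}

We set up the model and the interpolation in Section~\ref{sec:def}, and prove the sum rule in Section~\ref{sec:heat}. Sections~\ref{sec:RS} and \ref{sec:RSB} read off the replica-symmetric (RS) and 1RSB solutions. Section~\ref{sec:levels} discusses the assumption.

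\subsection{Definitions}\label{sec:def}

\begin{Definition}
Fix $K\ge2$, $\beta>0$ and $\lambda_1,\dots,\lambda_K>0$ with sum $1$, and put $\lambda_0=\lambda_{K+1}=0$. Layer $p$ carries $N_p=\lambda_pN$ spins $\sigma^p_i=\pm1$. The quenched pressure of the MSK model is
\[
A_{N,K}(\beta):=\frac1N\,\E\log\sum_\sigma\exp\Big(\beta\sqrt{\frac2N}\sum_{p=1}^{K-1}\sum_{i,j}J^p_{ij}\,\sigma^p_i\sigma^{p+1}_j\Big),
\]
where the $J^p_{ij}$ are independent standard Gaussians. The overlap of two configurations $\sigma,\tau$ in layer $p$ is $q^p:=N_p^{-1}\sum_i\sigma^p_i\tau^p_i$.
\end{Definition}

\begin{Definition}\label{def:nested}
Fix $\theta\in(0,1]$ and write $\theta_1=\theta$, $\theta_2=1-\theta$. Let $(\phi_j)$ be a finite family of $\pm1$-valued functions of $\sigma$, with variances $0\le v_{j,1}\le v_{j,2}$. Set
\[
h_j:=\sqrt{v_{j,1}}\,J^{(1)}_j+\sqrt{v_{j,2}-v_{j,1}}\,J^{(2)}_j,\qquad
Z:=\sum_\sigma e^{\sum_jh_j\phi_j(\sigma)},\qquad
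\Phi:=\frac1\theta\,\E_1\log\E_2Z^\theta .
\]
Here the $J^{(a)}_j$ are independent standard Gaussians, $\E_1$ averages the \emph{outer} variables $J^{(1)}$, and $\E_2$ averages the \emph{inner} variables $J^{(2)}$.

Let $\omega$ be the Gibbs measure of $Z$, let $W:=Z^\theta/\E_2Z^\theta$, and let $\Omega:=\E_2[W\omega]$, which is again a probability measure. For a function $f(\sigma,\tau)$ of two replicas, the averages at \emph{levels} $1$ and $2$ are
\[
\mv f_1:=\E_1\big[(\Omega\otimes\Omega)(f)\big],\qquad
\mv f_2:=\E_1\E_2\big[W\,(\omega\otimes\omega)(f)\big].
\]
If $\theta=1$, level $2$ has weight zero, and all conditions and conclusions about it are to be omitted.
\end{Definition}

\begin{Definition}\label{def:path}
Fix numbers $0\le\qb^p_1\le\qb^p_2\le1$ and put
\[
x^p_a:=2\beta^2\big(\lambda_{p-1}\qb_a^{p-1}+\lambda_{p+1}\qb_a^{p+1}\big),\qquad
g_p:=\sqrt{x^p_1}\,J^{(1)}+\sqrt{x^p_2-x^p_1}\,J^{(2)} .
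\]
For $s\in[0,1]$, the interpolating pressure is $\A_N(s):=\Phi/N$ for the family
\[
\sigma^p_i\sigma^{p+1}_j\ \text{ with }\ v_1=v_2=2\beta^2s/N,
\qquad\qquad
\sigma^p_i\ \text{ with }\ v_a=(1-s)x^p_a .
\]
In particular $\A_N(1)=A_{N,K}(\beta)$.
\end{Definition}

This is the interpolating system of \cite[Definitions 9--10]{AAAF} on the characteristic that ends at the physical point, with $t=\beta^2s$. The averages $\mv\cdot_a$ are also those of \cite{AAAF}.

\subsection{Heat flow}\label{sec:heat}

\begin{Lemma}\label{lem:heat}
If the variances in Definition~\ref{def:nested} are affine functions of $s$, then
\begin{equation}\label{eq:heat}
\frac{d\Phi}{ds}=\frac12\sum_j\Big[\dot v_{j,2}-\sum_{a=1}^2\theta_a\,\dot v_{j,a}\,\mv{\phi_j(\sigma)\phi_j(\tau)}_a\Big].
\end{equation}
\end{Lemma}

\begin{proof}
Fix $j$, write $\phi=\phi_j$, and let a prime denote the derivative under a shift of $h_j$. We have $Z'=Z\omega(\phi)$ and, since $\phi^2=1$, $Z''=Z$. Hence $U:=\E_2Z^\theta$ satisfies
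\[
\frac{U'}{U}=\theta\,\Omega(\phi),\qquad
\frac{U''}{U}=\theta\Big(1-(1-\theta)\,\E_2\big[W\omega(\phi)^2\big]\Big).
\]
By the heat equation $\partial_v\,\E f(\sqrt vJ)=\frac12\E f''(\sqrt vJ)$, the derivative of $\Phi$ in the inner variance $v_{j,2}-v_{j,1}$ is
\[
\frac1{2\theta}\,\E_1\frac{U''}{U}=\frac12\Big(1-\theta_2\mv{\phi(\sigma)\phi(\tau)}_2\Big).
\]
Its derivative in the outer variance $v_{j,1}$, at fixed inner variance, is $\frac1{2\theta}\E_1(\log U)''$. This is the same quantity minus
\[
\frac1{2\theta}\,\E_1\Big(\frac{U'}{U}\Big)^2=\frac{\theta_1}2\mv{\phi(\sigma)\phi(\tau)}_1 .
\]
All the functions involved grow at most exponentially. So differentiation under the expectations is allowed, and these derivatives are continuous up to zero variance. The chain rule gives \eqref{eq:heat}.
\end{proof}

\begin{Proposition}\label{prop:sum}
For every $N$ and every choice of the parameters,
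\begin{equation}\label{eq:sum}
A_{N,K}(\beta)=\log2+\sum_{p=1}^K\frac{\lambda_p}\theta\,\E_1\log\E_2\cosh^\theta g_p+\beta^2S+\beta^2\int_0^1V_N(s)\,ds,
\end{equation}
where
\begin{align*}
S&:=\sum_{p=1}^{K-1}\lambda_p\lambda_{p+1}\Big[1-\qb_2^p-\qb_2^{p+1}+\sum_a\theta_a\,\qb_a^p\qb_a^{p+1}\Big],\\
V_N(s)&:=-\sum_{p=1}^{K-1}\lambda_p\lambda_{p+1}\sum_a\theta_a\big\langle(q^p-\qb_a^p)(q^{p+1}-\qb_a^{p+1})\big\rangle_a .
\end{align*}
\end{Proposition}

\begin{proof}
Apply Lemma~\ref{lem:heat}. The sum over the couplings produces $q^pq^{p+1}$, and the sum over the fields produces $q^p$:
\begin{align*}
\A_N'(s)&=\beta^2\sum_{p=1}^{K-1}\lambda_p\lambda_{p+1}\Big[1-\sum_a\theta_a\mv{q^pq^{p+1}}_a\Big]
-\sum_{p=1}^K\frac{\lambda_p}2\Big[x^p_2-\sum_a\theta_ax^p_a\mv{q^p}_a\Big]\\
&=\beta^2\sum_{p=1}^{K-1}\lambda_p\lambda_{p+1}\Big[1-\qb_2^p-\qb_2^{p+1}-\sum_a\theta_a\big\langle q^pq^{p+1}-\qb_a^{p+1}q^p-\qb_a^pq^{p+1}\big\rangle_a\Big].
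\end{align*}
The last line equals $\beta^2(S+V_N(s))$. At $s=0$ the function $Z$ is a product of independent factors, one for each spin, and those of layer $p$ are copies of $2\cosh g_p$. Thus $\A_N(0)$ is the sum of the first two terms on the right of \eqref{eq:sum}. Integrate over $s$.
\end{proof}

\subsection{Replica Symmetric Solution}\label{sec:RS}

If $\qb_1=\qb_2=\qb$, the inner variables disappear, and both levels reduce to the ordinary quenched average.

\begin{Theorem}\label{thm:RS}
Take $\qb_1=\qb_2=\qb$ and write $x^p$ for $x^p_1=x^p_2$. Assume that $q^p\to\qb^p$ in probability for every $p$ and every $s\in[0,1)$. Then
\[
\lim_{N\to\infty}A_{N,K}(\beta)=\log2+\sum_{p=1}^K\lambda_p\,\E\log\cosh\big(\sqrt{x^p}J\big)+\beta^2\sum_{p=1}^{K-1}\lambda_p\lambda_{p+1}(1-\qb^p)(1-\qb^{p+1}).
\]
\end{Theorem}

\begin{proof}
We have $|V_N|\le4$ and $V_N(s)\to0$ for $s<1$. Use dominated convergence in \eqref{eq:sum}.
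\end{proof}

This also covers the value $\theta=0$, where $\theta^{-1}\log\E_2Z^\theta$ means $\E_2\log Z$ and the system is the RS one with $\qb=\qb_2$.

\subsection{1RSB solution}\label{sec:RSB}

\begin{Definition}\label{def:ansatz}
The \emph{1RSB assumption} is that, for every $p$ and every $s\in[0,1)$, as $N\to\infty$:
\begin{itemize}
\item[(A)] the law of $q^p$ under $\theta\mv\cdot_1+(1-\theta)\mv\cdot_2$ converges to $\theta\delta_{\qb_1^p}+(1-\theta)\delta_{\qb_2^p}$;
\item[(B)] $\mv{q^p}_a\to\qb^p_a$ for $a=1,2$.
\end{itemize}
\end{Definition}

These are Definition 8 and Eqs.~(2.57)--(2.58) of \cite{AAAF}. They refer to the interpolating system because that is where \cite{AAAF} uses them, to set $V_N$ to zero along the characteristic. The ordering of the $\qb^p_a$ is no restriction, since $0\le\mv{q^p}_1\le\mv{q^p}_2\le1$ by Jensen's inequality.

\begin{Theorem}\label{thm:main}
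Under the 1RSB assumption, the pressure of the MSK model converges, and
\begin{equation}\label{eq:main}
\begin{split}
\lim_{N\to\infty}A_{N,K}(\beta)={}&\log2+\sum_{p=1}^K\frac{\lambda_p}\theta\,\E_1\log\E_2\cosh^\theta g_p\\
&+\beta^2\sum_{p=1}^{K-1}\lambda_p\lambda_{p+1}\Big[1-\qb_2^p-\qb_2^{p+1}+\theta\,\qb_1^p\qb_1^{p+1}+(1-\theta)\,\qb_2^p\qb_2^{p+1}\Big].
\end{split}
\end{equation}
\end{Theorem}

\begin{proof}
Expand the square, and use (A) for the quadratic term and (B) for the linear one:
\begin{equation}\label{eq:conc}
\sum_a\theta_a\big\langle(q^p-\qb^p_a)^2\big\rangle_a\longrightarrow\sum_a\theta_a\big[(\qb^p_a)^2-2(\qb^p_a)^2+(\qb^p_a)^2\big]=0 .
\end{equation}
By Cauchy--Schwarz, $V_N(s)\to0$ for $s<1$. Since $|V_N|\le4$, the integral in \eqref{eq:sum} tends to zero.
\end{proof}

\begin{Corollary}\label{cor:sc}
Under the same assumption, for every $p$,
\begin{equation}\label{eq:sc}
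\qb^p_1=\E_1\bigg[\bigg(\frac{\E_2[\cosh^\theta g_p\,\tanh g_p]}{\E_2\cosh^\theta g_p}\bigg)^{2}\bigg],\qquad
\qb^p_2=\E_1\bigg[\frac{\E_2[\cosh^\theta g_p\,\tanh^2g_p]}{\E_2\cosh^\theta g_p}\bigg].
\end{equation}
\end{Corollary}

\begin{proof}
At $s=0$ both $W$ and $\omega$ factorize over the sites, so the right-hand sides equal $\mv{q^p}_1$ and $\mv{q^p}_2$ for every $N$. Now use (B).
\end{proof}

\begin{Remark}
Formula \eqref{eq:main} is Eq.~(2.64) of \cite{AAAF} with two misprints corrected. There the factor $\lambda_p$ appears twice in the first sum, and the terms linear in $\qb_2$ have a plus sign. Both corrections are needed to recover the RS formula of \cite[Theorem 1]{AAAF} when $\qb_1=\qb_2$.
\end{Remark}

\begin{Remark}
By \eqref{eq:sum}, formula \eqref{eq:main} holds \emph{if and only if} $\int_0^1V_N\,ds\to0$. For instance, it is enough that \eqref{eq:conc} hold for almost every $s$ and for the even layers only, because every product in $V_N$ involves an even layer.
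\end{Remark}

\subsection{The two peaks determine the levels}\label{sec:levels}

The proof of Theorem~\ref{thm:main} is complete. In \cite{AAAF}, condition (B) is stated without proof as a feature of the 1RSB scenario. For a reader who wishes to assume only the two-peak law (A), we now supply the missing argument. Related synchronization results, for hierarchies with many levels, are in \cite{EK,CCM}.

\begin{Proposition}\label{prop:levels}
If \textup{(A)} holds for all $p$ and all $s\in[0,1)$, then so does \textup{(B)}. Hence Theorem~\ref{thm:main} and Corollary~\ref{cor:sc} hold under \textup{(A)} alone.
\end{Proposition}

\begin{proof}
The case $\theta=1$ is trivial, so let $\theta<1$ and fix $p$. At $s=0$ the products $\sigma^p_i\tau^p_i$ are i.i.d.\ at each level. Their means are the right-hand sides $c_1\le c_2<1$ of \eqref{eq:sc}. The law of large numbers and (A) give $\qb^p_a=c_a$.

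If $c_1=c_2$, then (A) implies (B) for this $p$ at every $s$. Otherwise $x^p_2>x^p_1$. Fix $s<1$, and put $y:=(1-s)(x^p_2-x^p_1)>0$ and $\qb:=\qb^p_2<1$. It suffices to find $\varepsilon>0$ such that
\begin{equation}\label{eq:goal}
\big\langle\mathbf 1\{|q^p-\qb|\le\varepsilon\}\big\rangle_1\longrightarrow0 .
\end{equation}
Indeed, (A) then forces the level-$1$ law to converge to $\delta_{\qb_1^p}$, and by subtraction the level-$2$ law converges to $\delta_{\qb_2^p}$.

From now on, vectors and overlaps refer to layer $p$. Let $n=N_p$, and let $J\in\mathbb R^n$ be the inner Gaussian vector of this layer. Take $\varepsilon=1/k<1-\qb$ with $k$ an integer. Given the outer variables, draw $\tau^1,\dots,\tau^k$ from $\Omega$, independently of each other and of the inner variables. Let $\bar\tau$ be their average, and let $\Eh$ be the expectation over everything, weighted by $W$. Put
\[
\chi(\sigma):=\prod_{j=1}^k\mathbf 1\{|q(\sigma,\tau^j)-\qb|\le\varepsilon\},\qquad
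u:=\omega(\chi),\qquad w:=\omega\big(\chi\,(\sigma-\bar\tau)\big),\qquad\pi:=\Eh u .
\]
By Jensen's inequality, $\pi$ is at least the $k$-th power of the left side of \eqref{eq:goal}. We show that $\pi\to0$ if $k$ is large.

First, the vector $w$ is small. Write $|w|^2=(\omega\otimes\omega)\big(\chi(\sigma)\chi(\tilde\sigma)\,(\sigma-\bar\tau)\cdot(\tilde\sigma-\bar\tau)\big)$. The scalar product is always at most $4n$. If $\chi(\sigma)\chi(\tilde\sigma)=1$, and $q(\sigma,\tilde\sigma)$ and all the $q(\tau^j,\tau^l)$ with $j\ne l$ are at most $\qb+\varepsilon$, then it is at most
\[
n\big[(\qb+\varepsilon)-2(\qb-\varepsilon)+(\qb+2\varepsilon)\big]=5\varepsilon n .
\]
Let $\eta$ be the $\omega\otimes\omega$-probability that one of these bounds on the overlaps fails. Then $\Eh\eta\to0$ by (A), and $|w|^2\le5\varepsilon nu^2+4n\min(u^2,\eta)$. Using $\min(u^2,\eta)\le u\sqrt\eta$ and the convention $0/0=0$, we obtain
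\begin{equation}\label{eq:small}
\Eh\big(|w|^2/u\big)\le n\big(5\varepsilon\pi+o(1)\big).
\end{equation}

Second, $w$ is correlated with $J$. For $f$ not depending on the inner variables,
\[
\nabla_J\big[W\omega(f)\big]=\sqrt y\,W\big[\omega(f\sigma)-(1-\theta)\,\omega(f)\,\omega(\sigma)\big].
\]
Integrate $\Eh(J\cdot w)$ by parts. Since $\sigma\cdot(\sigma-\bar\tau)\ge n(1-\qb-\varepsilon)$ when $\chi=1$, and $|\omega(\sigma)|\le\sqrt n$, we get
\begin{equation}\label{eq:large}
\sqrt y\,n(1-\qb-\varepsilon)\,\pi\le\Eh\big[(|J|+\sqrt{yn})\,|w|\big].
\end{equation}
The same gradient formula gives $|\nabla_J(Wu)|\le2\sqrt{yn}\,Wu$. Integrating by parts again, $Q:=\Eh(u|J|^2)$ satisfies $Q\le n\pi+2\sqrt{yn\pi Q}$, so $\sqrt Q\le(1+2\sqrt y)\sqrt{n\pi}$. Cauchy--Schwarz in \eqref{eq:large}, together with \eqref{eq:small}, now yields
\[
y(1-\qb-\varepsilon)^2\,\pi\le(1+3\sqrt y)^2\big(5\varepsilon\pi+o(1)\big).
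\]
For $k$ large and fixed, this forces $\pi\to0$.
\end{proof}

\section{The sum rule for the DHN}\label{sec:DHN}

We now apply the same computation to the second model of \cite{AAAF}. Section~\ref{sec:Hdef} contains the definitions, Section~\ref{sec:Hheat} the sum rule, and Section~\ref{sec:Hsol} the solution.

\subsection{Definitions}\label{sec:Hdef}

\begin{Definition}
The DHN has $K+1\ge2$ layers of sizes $N_p=\lambda_pN$, with $\sum_p\lambda_p=1$, and stores $L=\alpha N$ patterns. Its Hamiltonian is
\[
-\frac1{2N}\sum_{\ell=1}^K\sum_{\mu=1}^L\Big(\sum_i\xi_i^{\mu,\ell}\sigma_i^\ell+\sum_i\xi_i^{\mu,\ell+1}\sigma_i^{\ell+1}\Big)^2 .
\]
As in \cite[Remark 7 and Definition 13]{AAAF}, the first pattern is binary and the others are standard Gaussian. A change of signs makes the first pattern identically $1$. We put $m^p:=N_p^{-1}\sum_i\sigma^p_i$ and $M_\ell:=\lambda_\ell m^\ell+\lambda_{\ell+1}m^{\ell+1}$.
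\end{Definition}

Linearizing the squares with standard Gaussian vectors $z_2,\dots,z_L\in\mathbb R^K$, the partition function becomes
\begin{equation}\label{eq:ZH}
\sum_\sigma\int\mathcal Dz\,\exp\Big[\frac{\beta N}2\sum_{\ell=1}^KM_\ell^2+\sqrt{\frac\beta N}\sum_{b=(p,\gamma)\in\B}\ \sum_{i,\mu}\xi^b_{i\mu}\,\sigma^p_i\,(\gamma\cdot z_\mu)\Big].
\end{equation}
The $\xi^b_{i\mu}$ are independent standard Gaussians, and
\[
\B=\B_{\rm shared}:=\{(p,e_{p-1}+e_p):1\le p\le K+1\},
\]
where $e_1,\dots,e_K$ is the canonical basis and $e_0=e_{K+1}=0$. If instead each square uses its own independent copy of the noise patterns, we obtain \eqref{eq:ZH} with
\[
\B=\B_{\rm indep}:=\{(\ell,e_\ell),\,(\ell+1,e_\ell):1\le\ell\le K\}.
\]
We treat both cases together. The quenched pressure of \eqref{eq:ZH} is denoted by $A^{\rm DHN}_{N,K}(\beta)$. The overlaps of two replicas $z,\tilde z$ of the hidden variables are $r^b:=L^{-1}\sum_\mu(\gamma\cdot z_\mu)(\gamma\cdot\tilde z_\mu)$.

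\begin{Definition}\label{def:Hpath}
Fix $\theta\in(0,1]$ and numbers $0\le\qb^p_1\le\qb^p_2\le1$, $0\le\rb^b_1\le\rb^b_2$ and $\bar m^p$. Put $\bar M_\ell:=\lambda_\ell\bar m^\ell+\lambda_{\ell+1}\bar m^{\ell+1}$ for $1\le\ell\le K$, and $\bar M_0=\bar M_{K+1}=0$. Define
\[
T(u):=\sum_{(p,\gamma)\in\B}\lambda_pu^p\,\gamma\gamma^{\top},\qquad
D_2:=I-\beta T(1-\qb_2),\qquad D_1:=D_2-\theta\beta T(\qb_2-\qb_1).
\]
We \emph{assume that $D_1$ is positive definite}. Let $y^p_a:=\alpha\beta\sum_b\rb^b_a$, the sum running over the $b\in\B$ with first entry $p$. In this section
\[
g_p:=\beta(\bar M_{p-1}+\bar M_p)+\sqrt{y^p_1}\,J^{(1)}+\sqrt{y^p_2-y^p_1}\,J^{(2)} .
\]
The interpolating pressure $\A_N(s)=\Phi/N$ is built as in Definition~\ref{def:nested}, on the configurations $(\sigma,z)$, from the family
\[
\sigma^p_i(\gamma\cdot z_\mu):\ v_1=v_2=\frac{\beta s}N,\qquad
\sigma^p_i:\ v_a=(1-s)y^p_a,\qquad
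\gamma\cdot z_\mu:\ v_a=(1-s)\beta\lambda_p\qb^p_a .
\]
The first and third kinds of observable occur once for each $b=(p,\gamma)\in\B$. We also add to the exponent the non-random term
\[
G_s:=\beta N\sum_{\ell=1}^K\Big[\frac s2M_\ell^2+(1-s)\bar M_\ell M_\ell\Big]+\frac{(1-s)\beta}2\sum_\mu z_\mu\cdot T(1-\qb_2)z_\mu .
\]
One-replica averages are $\mv\cdot:=\E_1\Omega$.
\end{Definition}

\subsection{Heat flow}\label{sec:Hheat}

Let $Y\sim\mathcal N(0,C)$ in $\mathbb R^K$, and let $D$ be symmetric with $D-\theta C$ positive definite. Completing the square twice gives, for $X\in\mathbb R^K$,
\begin{equation}\label{eq:gauss}
\begin{split}
\frac1\theta\log\E_Y\Big(\int\mathcal Dz\,e^{z\cdot(X+Y)+\frac12z\cdot(I-D)z}\Big)^{\theta}
={}&-\frac12\log\det D+\frac1{2\theta}\log\frac{\det D}{\det(D-\theta C)}\\
&+\frac12X\cdot(D-\theta C)^{-1}X .
\end{split}
\end{equation}
The only new difficulty is that $z$ is unbounded, and the next lemma deals with it.

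\begin{Lemma}\label{lem:mom}
Uniformly in $s$, the moments of $z$ under $\Omega$ grow at most polynomially in the outer variables. Moreover, $\sup_{N,s}\mv{(r^b)^2}_a<\infty$.
\end{Lemma}

\begin{proof}
Let $2\delta$ be the least eigenvalue of $D_1$. Let $Z_\delta$ be $Z$ with the extra factor $e^{\delta|z|^2/2}$ in the integrand, and let $F_\delta:=\theta^{-1}\log\E_2Z_\delta^\theta$. Define $F_0$ in the same way from $Z$. Jensen's inequality gives $Z\ge1$, so $F_0\ge0$.

To bound $F_\delta$, use $(\sum_\sigma a_\sigma)^\theta\le\sum_\sigma a_\sigma^\theta$ and apply \eqref{eq:gauss} for each $\sigma$ and $\mu$. The relevant matrix is $D-\theta C=sI+(1-s)D_1-\delta I\ge\delta I$. We obtain
\[
F_\delta\le c\,\Xi,\qquad\Xi:=N+\sum_b\|\xi^b\|_{\rm op}^2+|J^{(1)}|^2,
\]
where $J^{(1)}$ collects the $O(N)$ outer one-body variables and $c$ is independent of $N$ and $s$.

Since $x\le x^\theta$ on $[0,1]$, Markov's inequality gives $\omega(|z|^2>t)\le(e^{-\delta t/2}Z_\delta/Z)^\theta$. Therefore
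\[
\Omega(|z|^2>t)\le e^{\theta(c\,\Xi-\delta t/2)} .
\]
This proves the first claim and shows that $\mv{|z|^4}=O(\E\,\Xi^2)=O(N^2)$. Here we use that an $m\times n$ standard Gaussian matrix has $\E\|\cdot\|_{\rm op}^4=O((m+n)^2)$ \cite[Section 4.4]{Vershynin}. Finally $|r^b|\le(|z|^2+|\tilde z|^2)/L$, and at either level each replica has law $\mv\cdot$.
\end{proof}

\begin{Proposition}\label{prop:Hsum}
We have $A^{\rm DHN}_{N,K}(\beta)=\mathcal P+\frac\beta2\int_0^1V_N(s)\,ds+O(1/N)$, where
\begin{equation}\label{eq:PH}
\begin{split}
\mathcal P:={}&\log2+\sum_{p=1}^{K+1}\frac{\lambda_p}\theta\,\E_1\log\E_2\cosh^\theta g_p-\frac\beta2\sum_{\ell=1}^K\bar M_\ell^2
-\frac{\alpha\beta}2\sum_{b=(p,\gamma)}\lambda_p\Big[\rb^b_2-\sum_a\theta_a\qb^p_a\rb^b_a\Big]\\
&+\frac\alpha2\Big[-\log\det D_2+\frac1\theta\log\frac{\det D_2}{\det D_1}+\beta\tr\big(D_1^{-1}T(\qb_1)\big)\Big]
\end{split}
\end{equation}
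and
\[
V_N(s):=\sum_{\ell=1}^K\big\langle(M_\ell-\bar M_\ell)^2\big\rangle-\alpha\sum_{b=(p,\gamma)}\lambda_p\sum_a\theta_a\big\langle(q^p-\qb^p_a)(r^b-\rb^b_a)\big\rangle_a .
\]
\end{Proposition}

\begin{proof}
Repeat the proof of Lemma~\ref{lem:heat} with $Z''=Z\omega(\phi^2)$; Lemma~\ref{lem:mom} justifies the differentiations. The first term in the bracket of \eqref{eq:heat} becomes $\dot v_{j,2}\mv{\phi_j^2}$, and $\mv{\partial_sG_s}$ is added to the right-hand side.

Put $\rho^b:=L^{-1}\sum_\mu\mv{(\gamma\cdot z_\mu)^2}$. Each $b=(p,\gamma)$ contributes to $\A_N'(s)$ the factor $\alpha\beta\lambda_p/2$ times
\[
\rho^b-\rb^b_2-\qb^p_2\rho^b-(1-\qb^p_2)\rho^b-\sum_a\theta_a\big\langle q^pr^b-\rb^b_aq^p-\qb^p_ar^b\big\rangle_a ,
\]
in which $\rho^b$ cancels. The magnetizations contribute $\frac\beta2\sum_\ell\mv{M_\ell^2-2\bar M_\ell M_\ell}$. So $\A_N'(s)$ equals $\frac\beta2V_N(s)$ plus the last two terms on the first line of \eqref{eq:PH}.

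At $s=0$ the system factorizes. The spins give the first two terms of \eqref{eq:PH}. Each of the $L-1$ vectors $z_\mu$ gives the average of \eqref{eq:gauss} with $D=D_2$, $C=\beta T(\qb_2-\qb_1)$ and $X\sim\mathcal N(0,\beta T(\qb_1))$. Together they give the second line, up to $O(1/N)$. Integrate over $s$.
\end{proof}

\subsection{1RSB solution}\label{sec:Hsol}

\begin{Theorem}\label{thm:DHN}
Let the noise patterns be Gaussian and let $D_1$ be positive definite. Assume that, for every $p$ and every $s\in[0,1)$, the system of Definition~\ref{def:Hpath} satisfies \textup{(A)} and \textup{(B)}, and that $m^p\to\bar m^p$ in probability under $\mv\cdot$. Then $A^{\rm DHN}_{N,K}(\beta)\to\mathcal P$.
\end{Theorem}

\begin{proof}
As before, (A) and (B) give \eqref{eq:conc}. By Cauchy--Schwarz and Lemma~\ref{lem:mom}, $V_N$ is uniformly bounded and tends to zero for $s<1$. Apply Proposition~\ref{prop:Hsum}.
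\end{proof}

No assumption on the law of the hidden overlaps was needed. The RS solution is the case $\qb_1=\qb_2$, $\rb_1=\rb_2$.

\begin{Corollary}
Under the assumptions of Theorem~\ref{thm:DHN}, equations \eqref{eq:sc} hold with the present $g_p$, and
\[
\bar m^p=\E_1\frac{\E_2[\cosh^\theta g_p\,\tanh g_p]}{\E_2\cosh^\theta g_p}.
\]
If also $\mv{r^b}_a\to\rb^b_a$ at $s=0$, then
\[
\rb^b_1=\beta\,\gamma\cdot D_1^{-1}T(\qb_1)D_1^{-1}\gamma,\qquad
\rb^b_2=\rb^b_1+\beta\,\gamma\cdot D_1^{-1}T(\qb_2-\qb_1)D_2^{-1}\gamma .
\]
\end{Corollary}

\begin{proof}
Evaluate the averages at $s=0$. For the spins, argue as in Corollary~\ref{cor:sc}. For the hidden variables, the gradient of \eqref{eq:gauss} in $X$ gives $\Omega(z_\mu)=D_1^{-1}X$, and hence $\rb^b_1$. Its Hessian gives $D_1^{-1}=D_2^{-1}+\theta\Sigma$, where $\Sigma$ is the covariance of $\omega(z_\mu)$ under $\E_2[W\,\cdot\,]$. Then $\rb^b_2-\rb^b_1=\gamma\cdot\Sigma\gamma$.
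\end{proof}

\begin{Remark}
For $\B_{\rm indep}$, the matrix $T(u)$ is diagonal, with entries $\lambda_\ell u^\ell+\lambda_{\ell+1}u^{\ell+1}$. If both bonds containing $e_\ell$ are given the same value $\rb_a=\bar p^\ell_a$, then \eqref{eq:PH} is the formula of \cite[Theorem 4]{AAAF}, up to misprints there (for instance, in the position of $\lambda_p$ and in the term linear in $\bar p_2$).

For the Hamiltonian as written, with $K\ge2$, each interior pattern occurs in two squares. This produces the products $z^{p-1}_\mu z^p_\mu$, which are missing from the time derivative in \cite{AAAF}. They account for the off-diagonal entries of $T$ in the case $\B_{\rm shared}$.
\end{Remark}

\section{Conclusions}

For the MSK model, the identity $Z''=Z$ and the heat equation give an exact sum rule at every size. Under the 1RSB assumption along the interpolation, this yields the pressure and the self-consistency equations, and the two-peak law is the only part of the assumption that is needed. For the DHN with Gaussian noise patterns and $D_1$ positive definite, the same computation gives the pressure under the corresponding assumption, including the correlations created by shared patterns.

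As in \cite{AAAF}, we do not determine for which temperatures the 1RSB assumption holds. For the MSK pressure without any ansatz, see \cite{CIM,CCM}.

\begin{thebibliography}{99}

\bibitem{AAAF} E. Agliari, L. Albanese, F. Alemanno, A. Fachechi, \emph{Pattern recognition in Deep Boltzmann machines}, arXiv:2106.08978 (2021).

\bibitem{AABO} E. Agliari, L. Albanese, A. Barra, G. Ottaviani, \emph{Replica symmetry breaking in neural networks: a few steps toward rigorous results}, arXiv:2006.00256 (2020).

\bibitem{ASS} M. Aizenman, R. Sims, S. L. Starr, \emph{Extended variational principle for the Sherrington--Kirkpatrick spin-glass model}, Phys. Rev. B \textbf{68}, 214403 (2003).

\bibitem{ABCM} D. Alberici, A. Barra, P. Contucci, E. Mingione, \emph{Annealing and replica-symmetry in Deep Boltzmann Machines}, J. Stat. Phys. \textbf{180}, 665--677 (2020).

\bibitem{ACM} D. Alberici, P. Contucci, E. Mingione, \emph{Deep Boltzmann machines: rigorous results at arbitrary depth}, Ann. Henri Poincar\'e (2021), arXiv:2004.04495.

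\bibitem{BCMT} A. Barra, P. Contucci, E. Mingione, D. Tantari, \emph{Multi-species mean field spin glasses. Rigorous results}, Ann. Henri Poincar\'e \textbf{16}, 691--708 (2015).

\bibitem{BGG} A. Barra, G. Genovese, F. Guerra, \emph{Equilibrium statistical mechanics of bipartite spin systems}, arXiv:1012.1261 (2010).

\bibitem{CCM} F. Camilli, P. Contucci, E. Mingione, \emph{Interpolation is all you need: mean-field spin-glasses beyond convexity}, arXiv:2612.24240 (2026).

\bibitem{CIM} H.-B. Chen, V. Issa, J.-C. Mourrat, \emph{Free energy of non-convex multi-species spin glasses with centered Ising spins}, arXiv:2606.16636 (2026).

\bibitem{EK} F. Engler, J. Ko, \emph{Synchronization of enriched spin glasses}, arXiv:2611.03587 (2026).

\bibitem{Guerra} F. Guerra, \emph{Broken replica symmetry bounds in the mean field spin glass model}, Comm. Math. Phys. \textbf{233}, 1--12 (2003).

\bibitem{HPG} G. Hartnett, E. Parker, E. Geist, \emph{Replica symmetry breaking in bipartite spin glasses and neural networks}, arXiv:1803.06442 (2018).

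\bibitem{Panchenko} D. Panchenko, \emph{The Sherrington--Kirkpatrick Model}, Springer (2013).

\bibitem{Vershynin} R. Vershynin, \emph{High-Dimensional Probability}, Cambridge University Press (2018).

\end{thebibliography}

\end{document}
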